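# Improved bounds for the online knapsack problem with incremental capacity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the online knapsack problem in which the capacity grows by $k$ units in each of $T$ time periods and all item weights lie in $\{1,\dots,k\}$. If accepted items may be removed at no cost, Thielen, Tiedemann and Westphal placed the best deterministic competitive ratio between $\sqrt2$ and $3$. For this setting, we give a deterministic pseudo-polynomial algorithm that is $(5+\sqrt{46})/7$-competitive for all $k$ and $T$, where $(5+\sqrt{46})/7<1.6832$. We also prove a deterministic lower bound that approaches the golden ratio $1.618\ldots$ when $T$ is large and $k$ is large relative to $T$. The two bounds differ by about four percent. For the setting without removal and with known $T$, we give a randomized algorithm with competitive ratio $T/2+O(\sqrt T)$, which matches the known lower bound asymptotically.

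**Keywords** Online optimization · Competitive analysis · Knapsack problems · Incremental capacity · Removable items

## 1 Introduction

In the online knapsack problem with incremental capacity (OKIC), a batch of items arrives in each of $T$ time periods, and the knapsack gains $k$ units of capacity per period. The online player chooses from each batch without seeing the later ones and wants to end with items of maximum total value. Thielen et al. (2016) introduced the problem to model the sale of a resource that is replenished over time.

When acceptance is final, the best possible guarantee deteriorates with $T$. When accepted items can be removed and no weight exceeds $k$, a constant guarantee is possible. The main question of this paper is how small this constant can be.

**Definition 1** An online algorithm ALG is *$c$-competitive* if $\mathrm{OPT}(\sigma)\le c\cdot \mathrm{ALG}(\sigma)$ for every input $\sigma$, where $\mathrm{OPT}(\sigma)$ is the optimal offline value. For a randomized algorithm, the input is fixed in advance and $\mathrm{ALG}(\sigma)$ denotes the expected value. The *competitive ratio* is the infimum of all such $c$.

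### 1.1 Previous work

For removable items with weights in $\{1,\dots,k\}$, Thielen et al. (2016, Theorems 10 and 12) gave a deterministic $3$-competitive algorithm based on the fractional relaxation. They also proved a deterministic lower bound of $\sqrt2$ for $k\ge4$. Without removal, they bounded the randomized ratio between $(T+1)/2$ and $3(T+1)/2$ (Theorems 8 and 9). We know of no later improvement of these bounds.

Removal has mostly been studied for a knapsack of fixed size. Iwama and Taketomi (2002) showed that the golden ratio is the optimal deterministic ratio when values equal weights. For general values, no deterministic algorithm is competitive. This obstacle disappears with randomization (Han et al. 2015), a larger online knapsack (Iwama and Zhang 2007), a buffer (Han et al. 2019), or unlimited copies of each item (Gehnen and Stocker 2026). Fotakis et al. (2026) combine removal with recourse and size bounds, for values equal to weights. None of these models has a growing capacity.

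We borrow several ideas. The first period of our lower bound offers items with slowly decreasing weights and values, as in Han et al. (2019, Theorem 5.3). The later periods refine the pairs of small and large items used by Thielen et al. (2016, Theorem 12). Putting a price on capacity is a standard device; see, e.g., Zhou et al. (2008). Our randomized algorithm saves capacity for randomly chosen periods, as do those of Thielen et al. (2016), and selects these periods by systematic sampling (Madow 1949).

### 1.2 Our contribution

All results assume weights in $\{1,\dots,k\}$ and arbitrary positive values. Let $\varphi=(1+\sqrt5)/2$.

Our main result (Theorem 3) is a deterministic $(5+\sqrt{46})/7$-competitive algorithm for OKIC with removable items. It works for all $k$ and $T$ and need not know $T$. Its analysis compares the algorithm with the integral optimum, using an exchange lemma for optimal knapsack solutions. The same lemma shows that keeping a most valuable feasible set in every period is already $2$-competitive. Both algorithms solve knapsack problems exactly, so their running time is pseudo-polynomial, whereas the earlier $3$-competitive algorithm is polynomial.

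We complement this with a lower bound that tends to $\varphi$. Hence, the best deterministic guarantee valid for all $k$ and $T$ lies in $[\varphi,\,1.6832]$. We do not determine its exact value. For randomized algorithms without removal, we eliminate the factor $3$ between the known bounds as $T\to\infty$.

**Table 1** Bounds for weights in $\{1,\dots,k\}$

| Setting | Bound | Thielen et al. (2016) | This paper |
|---|---|---|---|
| Removable, deterministic | lower | $\sqrt2$ (for $k\ge4$) | $\varphi-(\sqrt5-2)/T-\epsilon$ (for $T\ge2$, $k\ge k_0(T,\epsilon)$) |
| | upper | $3$ | $(5+\sqrt{46})/7<1.6832$ |
| Not removable, randomized, $T$ known | lower | $(T+1)/2$ | – |
| | upper | $3(T+1)/2$ | $T/2+O(\sqrt T)$ |

Section 2 fixes the notation. Sections 3 and 4 contain the lower bound and the algorithms for removable items. Section 5 treats the problem without removal, and Sect. 6 lists open questions.

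## 2 Problem definition

In period $t\in\{1,\dots,T\}$, a finite, possibly empty set $N_t$ of items is revealed. Item $i$ has a value $v_i>0$, a weight $w_i\in\{1,\dots,k\}$, and *efficiency* $v_i/w_i$. Functions on items are extended to sets by summation.

In OKIC *with removable items*, an algorithm starts with $S_0=\emptyset$ and chooses in period $t$ a set
$$S_t\subseteq U_t:=S_{t-1}\cup N_t\qquad\text{with}\qquad w(S_t)\le kt .$$
The items of $U_t\setminus S_t$ are *discarded* in period $t$ and never return. The algorithm obtains $v(S_T)$. Without removal, we also require $S_{t-1}\subseteq S_t$.

Throughout, $O$ is the final content of an optimal offline knapsack. We write $O_t=O\cap N_t$ and $O_{\le t}=O_1\cup\dots\cup O_t$, and we define $N_{>t}$ analogously. Since the items of $O_{\le t}$ are all in the offline knapsack in period $t$, we have $w(O_{\le t})\le kt$.

In Sects. 4 and 5, we divide all weights by $k$. Weights then lie in $(0,1]$, and the capacity in period $t$ is $t$.

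## 3 A lower bound for deterministic online algorithms

The adversary first secures slightly more free capacity than the online player. It then offers small items that fit into its own knapsack but force the online player to give up a large item.

**Theorem 1** *For every $T\ge2$ and $\epsilon>0$, there is a $k_0$ such that, for all $k\ge k_0$, every deterministic online algorithm for OKIC with removable items has competitive ratio at least*
$$\varphi-\frac{\sqrt5-2}{T}-\epsilon .$$

*Proof* We may assume $\epsilon<1$. Choose $m$ with $(1-\epsilon)^m\le 1/2$, and set $s_0=0$, $s_{j+1}=T(s_j+1)$, and $k_0=2s_m+1$.

In period 1, the adversary offers items $b_0,\dots,b_m$, where $b_j$ has weight $k-s_j$ and value $(1-\epsilon)^j$. At most one of them fits. If ALG takes $b_m$ or nothing, no further items arrive, and the ratio is at least $2$. Otherwise, ALG takes some $b_j$ with $j<m$. Rescale the values so that $b_j$ has value $1$ and $b_{j+1}$ has value $1-\epsilon$.

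Let $g=\varphi-1$. In each period $t\ge2$, the adversary offers

- a *large* item of weight $k$ and value $1$, and
- a *small* item of weight $s_j+1$ and value $a_t$, where $a_t=g$ for $t<T$ and $a_T=1$.

We also count $b_j$ as large. The first $t$ large items leave only $s_j$ units of capacity in period $t$, so no small item fits beside them.

The adversary stops after the first period $t$ in which ALG does not hold all $t$ large items, or after period $t=T$ if there is none. Before period $t$, ALG holds large items only. Hence, its final value is at most $t-1+a_t$.

The adversary packs $b_{j+1}$ and all items of periods $2,\dots,t$. This is feasible because $s_{j+1}\ge (T-1)(s_j+1)$. For $t<T$, the identity $\varphi g=1$ gives
$$\frac{\mathrm{OPT}}{\mathrm{ALG}}\ge\frac{t+(t-1)g-\epsilon}{t-1+g}=\varphi-\frac{\epsilon}{t-1+g}\ge\varphi-\epsilon .$$
For $t=T$, we obtain
$$\frac{\mathrm{OPT}}{\mathrm{ALG}}\ge\frac{T+1+(T-2)g-\epsilon}{T}=\varphi-\frac{\sqrt5-2+\epsilon}{T}.\qquad\square$$

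## 4 Competitive algorithms

In this section, items are removable and weights are scaled to $(0,1]$.

### 4.1 An exchange lemma

An optimal knapsack solution can imitate any other solution by one of its own subsets, at the cost of either some profit or some additional weight.

**Lemma 1** *Let $U$ be a finite set of items with weights in $(0,1]$ and profits $h\ge0$, and let $t\ge n\ge1$ be integers. Let $C$ have maximum profit among the subsets of $U$ of weight at most $t$. Let $R\subseteq U$ satisfy $w(R)\le t-n$, and put $\ell=(h(C)-h(R))/n$. Then the following holds for every $B\subseteq U$.*

*(a) If $w(B)\le t+\frac12$, some subset of $C$ has weight at most $w(B)$ and profit at least $h(B)-\ell$.*

*(b) If $w(B)\le t$, some subset of $C$ has weight at most $w(B)+1$ and profit at least $h(B)$.*

*(c) If $w(B)\le t+1$, then $h(C)\ge h(B)-2\ell$.*

*Proof* Call a subset of $U\setminus R$ of weight at most $1$ a *group*. We use two facts.

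(F1) Among any $n$ disjoint groups, one has profit at most $\ell$. Indeed, their union with $R$ has weight at most $t$.

(F2) For $0<z\le\frac12$, every subset of $U\setminus R$ can be split into groups of weight at least $z$ and a remainder of weight less than $z$. To do so, let each item of weight at least $z$ form its own group, and collect the other items until their weight reaches $z$.

Suppose $X\subseteq U$ has weight greater than $t$. Then $w(X\setminus R)>n$, so (F2) with $z=\frac12$ yields at least $n$ groups in $X$. By (F1), $X$ has a subset of weight at least $\frac12$ and profit at most $\ell$. Deleting such a subset at most $j$ times shows that
$$h(X)\le h(C)+j\ell\qquad\text{whenever } w(X)\le t+j/2,\quad j\in\{0,1,2\}.\tag{1}$$
This proves (c).

For $B\cap C\subseteq A\subseteq C$, let $X(A)=B\cup(C\setminus A)$. The union is disjoint, so
$$w(X(A))=w(B)+w(C)-w(A),\qquad h(X(A))=h(B)+h(C)-h(A).$$
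Fix an inclusion-maximal set $A$ with $B\cap C\subseteq A\subseteq C$ and $w(A)\le w(B)$. For each $e\in C\setminus A$, we have $w(A\cup\{e\})>w(B)$, and hence $w(X(A\cup\{e\}))<t$. The optimality of $C$ gives
$$h(B)\le h(A)+h(e)\qquad\text{for all } e\in C\setminus A.\tag{2}$$
For (b), take $C$ if $A=C$, and take $A\cup\{e\}$ for any $e\in C\setminus A$ otherwise.

For (a), the set $A$ works by (1) if $w(X(A))\le t+\frac12$. It works by (2) if some $e\in C\setminus A$ has $h(e)\le\ell$. Suppose that neither is the case. Then $A\ne C$, since $X(C)=B$. Fix $e\in C\setminus A$, and let $u=t-w(C)\ge0$ and $z=w(A\cup\{e\})-w(B)$. We have
$$0<z=w(e)+w(C)-w(X(A))<\tfrac12-u .$$
Split $A\setminus R$ by (F2) with this $z$, and add each item of $C\setminus(A\cup R)$ as a group of its own. These disjoint groups have total weight greater than
$$w(C\setminus R)-z\ge n-u-z>n-1,$$
so there are at least $n$ of them. By (F1), one of them, say $Y$, has profit at most $\ell$. Every item of $C\setminus A$ has profit greater than $\ell$, so $Y\subseteq A$ and $w(Y)\ge z$. The set $(A\cup\{e\})\setminus Y$ has weight at most $w(B)$ and, by (2), profit at least $h(B)-\ell$. $\square$

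### 4.2 A greedy algorithm

> **Algorithm 1** Greedy algorithm for OKIC with removable items.
>
> In each period $t$, let $S_t$ be a most valuable subset of $U_t$ of weight at most $t$.

**Theorem 2** *Algorithm 1 is $2$-competitive for OKIC with removable items.*

*Proof* Starting from $A_0=\emptyset$, we construct sets $A_t\subseteq S_t$ with $w(A_t)\le w(O_{\le t})$. Apply Lemma 1(a) with $h=v$, $C=S_t$, $R=S_{t-1}$, $n=1$, and $B=A_{t-1}\cup O_t$. This gives such a set $A_t$ with
$$v(A_t)\ge v(A_{t-1})+v(O_t)-\bigl(v(S_t)-v(S_{t-1})\bigr).$$
Summing over $t$ yields $v(S_T)\ge v(A_T)\ge v(O)-v(S_T)$. $\square$

### 4.3 A pricing algorithm

Algorithm 1 attaches no value to free capacity, which is what the adversary of Sect. 3 exploits. We therefore charge each item for its weight, at a price that never decreases. The first period receives special treatment: there, a solution filling at most half of the knapsack is favored. Set
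$$c=\frac{5+\sqrt{46}}7,\qquad r=c-1\approx0.6832,\qquad \mu=1-r\approx0.3168,\qquad \eta=r-\frac1c\approx0.0891 .$$
From $7r^2+4r=6$ and the definitions, we get
$$\frac{7r}3=1+\frac1c,\qquad c\mu=1-r^2,\qquad c\eta=r-c\mu .\tag{3}$$
For a *level* $\rho\ge0$, define
$$h_\rho(i)=\max\{0,\,v_i-\mu\rho w_i\},\qquad G_t(\rho,y)=\max\{h_\rho(X):X\subseteq U_t,\ w(X)\le y\}.$$
As a function of $\rho$, $G_t$ is continuous, nonincreasing, and eventually zero.

> **Algorithm 2** Pricing algorithm for OKIC with removable items.
>
> For $t=1,\dots,T$:
>
> 1. If $t=1$, let $\rho_1$ be the smallest $\rho\ge0$ with $G_1(\rho,1)\le r\rho$ and $G_1(\rho,\frac12)\le\rho/c$. Set $y_1=1$ if $G_1(\rho_1,1)=r\rho_1$, and $y_1=\frac12$ otherwise.
> 2. If $t\ge2$, set $y_t=t$ and let $\rho_t$ be the smallest $\rho\ge\rho_{t-1}$ for which
>    - (i) $G_t(\rho,t)\le r\rho t$, or
>    - (ii) the items of $U_t$ with $h_\rho>0$ have total weight at most $t$.
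> 3. Let $C_t$ be a set attaining $G_t(\rho_t,y_t)$ that contains only items with $h_{\rho_t}>0$.
> 4. Start with $S_t=C_t$. Scan the other items of $U_t$ by nonincreasing efficiency, and add each one that still fits into capacity $t$.

Each condition on $\rho$ describes a closed half-line, so the minima exist. By the minimality of $\rho_1$,
$$h_{\rho_1}(C_1)=r\rho_1\ \text{ if } y_1=1,\qquad h_{\rho_1}(C_1)=\rho_1/c\ \text{ if } y_1=\tfrac12.\tag{4}$$

The usual dynamic program computes the best value $V_j$ for every capacity $j/k\le t$ with $O(|U_t|kt)$ operations. Since $G_t(\rho,y)=\max_{0\le j\le ky}(V_j-\mu\rho j/k)$, both $\rho_t$ and $C_t$ can be obtained from this table and the efficiency order.

**Theorem 3** *For all $k$ and $T$, Algorithm 2 is $(5+\sqrt{46})/7$-competitive for OKIC with removable items and weights in $\{1,\dots,k\}$.*

If $\rho_T=0$, no item is ever discarded, and there is nothing to prove. Otherwise, we scale the values so that $\rho_T=1$ and write $h=h_1$. Let

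- $t_0$ be the first period with $\rho_t=1$, and
- $t_1$ be the last period in which an item of efficiency at least $\mu$ is discarded, with $t_1=1$ if there is none.

We call the input *exceptional* if $t_0=1$ and $y_1=\frac12$. Let $\chi=1$ for exceptional inputs and $\chi=0$ otherwise. We prepare the proof of Theorem 3 with four lemmas.

**Lemma 2** *We have $t_0\le t_1$ and $h(C_{t_0})\ge rt_0-\chi\eta$.*

*Proof* For $t_0=1$, this follows from (4). For $t_0\ge2$, conditions (i) and (ii) both fail in period $t_0$ for all $\rho$ slightly below $1$. The failure of (i) gives $h(C_{t_0})\ge rt_0$ by continuity. The failure of (ii) shows that the items of $U_{t_0}$ with efficiency at least $\mu$ weigh more than $t_0$. One of them is therefore discarded. $\square$

The next lemma reduces the analysis to the quantity
$$E=h(O_{\le t_1})-h(C_{t_1}).$$

**Lemma 3** *We have $v(O)-v(S_T)\le E+\mu$ and $v(S_T)\ge h(C_{t_1})+(t_1-1)\mu$.*

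*Proof* For a set $X$, let $X^\theta$ consist of its items of efficiency at least $\theta$. Then
$$v(X)=h(X)+\int_0^\mu w(X^\theta)\,d\theta.\tag{5}$$
No item with $h>0$ is discarded after period $t_1$. Hence,
$$h(S_T)\ge h(C_{t_1})+h(N_{>t_1})\qquad\text{and}\qquad h(O)-h(S_T)\le E .$$

Fix $\theta\in(0,\mu]$. Let $\tau$ be the last period in which an item of efficiency at least $\theta$ is discarded, with $\tau=1$ if there is none. Then $\tau\ge t_1\ge t_0$, so $\rho_\tau=1$.

We claim that $w(S_\tau^\theta)\ge\tau-1$. This is trivial for $\tau=1$. For $\tau\ge2$, consider the moment at which Step 4 rejects an item of efficiency at least $\theta$. The items selected so far weigh more than $\tau-1$. Each of them either lies in $C_\tau$ or was scanned earlier, and thus has efficiency at least $\theta$.

By the choice of $\tau$, it follows that
$$w(S_T^\theta)\ge\tau-1+w(N_{>\tau}^\theta),\qquad\text{whereas}\qquad w(O^\theta)\le\tau+w(N^\theta_{>\tau}).$$
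So $w(S_T^\theta)\ge t_1-1$ and $w(O^\theta)-w(S_T^\theta)\le1$. Both assertions now follow from (5). $\square$

For $1\le t\le t_1$, define
$$\ell_t=\begin{cases}r&\text{if } t\le t_0,\\ \min\{r,\ h(C_t)-h(C_{t-1})\}&\text{if } t>t_0.\end{cases}$$
Since $C_{t-1}\subseteq U_t$, we have $0\le\ell_t\le r$. Let
$$L=\sum_{t=1}^{t_1}\ell_t,\qquad D=\mu\sum_{t=1}^{t_1}(r-\ell_t)\ge0 .$$
Lemma 2 gives $h(C_{t_1})\ge L-\chi\eta$. Using Lemma 3 and the identity $r(\ell_t+\mu)=\ell_t+\mu(r-\ell_t)$, we obtain
$$r\,v(S_T)\ge L+D-r\mu-\chi r\eta .$$
By the first inequality of Lemma 3, Theorem 3 therefore follows once we show
$$E\le L+D-c\mu-\chi r\eta.\tag{6}$$

To this end, we follow the offline solution by subsets of the sets $C_t$. A *$(z,d)$-proxy for period $t$* is a set $A\subseteq C_t$ with
$$w(A)\le w(O_{\le t})+z\qquad\text{and}\qquad h(A)\ge h(O_{\le t})-d .$$
If period $t_1$ has a $(z,d)$-proxy for any $z$, then $E\le d$.

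**Lemma 4** *Let $2\le t\le t_1$, and suppose that period $t-1$ has a $(z,d)$-proxy.*

*(a) If $z\le\frac12$, period $t$ has a $(z,d+\ell_t)$-proxy.*

*(b) If $z=0$ and $t\ge t_0$, period $t$ has a $(1,d)$-proxy.*

*(c) If $z=1$ and $\ell_t<r$, period $t$ has a $(1,d+\ell_t)$-proxy or a $(\frac12,d+2\ell_t)$-proxy.*

*Proof* Let $A$ be the given proxy, and let $B\subseteq U_t$ consist of the items of $A\cup O_t$ with $h>0$. Then
$$w(B)\le w(O_{\le t})+z\le t+z,\qquad h(B)\ge h(O_{\le t})-d .$$
We claim the following:

$(*)$ If $w(B)\le t+\frac12$, some $A'\subseteq C_t$ has $w(A')\le w(B)$ and $h(A')\ge h(B)-\ell_t$.

If $\ell_t<r$, then $t>t_0$, and $(*)$ is Lemma 1(a) with $R=C_{t-1}$ and $n=1$. Now let $\ell_t=r$. If condition (ii) holds at $\rho_t$, then $C_t$ contains all items of $U_t$ with $h_{\rho_t}>0$, and we take $A'=B$. Otherwise, condition (i) holds. Lemma 1(a), applied with profits $h_{\rho_t}$, $R=\emptyset$, and $n=t$, gives $A'\subseteq C_t$ with $w(A')\le w(B)$ and $h_{\rho_t}(A')\ge h_{\rho_t}(B)-r\rho_t$.

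Every item satisfies $h(i)\ge h_{\rho_t}(i)-\mu(1-\rho_t)w_i$, with equality on $B$. Consequently,
$$h(B)-h(A')\le h_{\rho_t}(B)-h_{\rho_t}(A')+\mu(1-\rho_t)\bigl(w(A')-w(B)\bigr).\tag{7}$$
The right-hand side is at most $r\rho_t\le r$, which proves $(*)$.

Part (a) follows from $(*)$. Part (b) follows from Lemma 1(b), since $\rho_t=1$.

In part (c), we use $(*)$ if $w(B)\le t+\frac12$. Otherwise, we take $C_t$ itself. Its weight is at most $t<w(B)-\frac12\le w(O_{\le t})+\frac12$. Lemma 1(c) with $R=C_{t-1}$ and $n=1$ gives $h(C_t)\ge h(B)-2\ell_t$. $\square$

Thus, one loss $\ell_s$ can be avoided by Lemma 4(b), at the risk of paying one later loss twice. The last lemma shows that this trade is profitable unless $D$ is large. For $t_0\le s\le t_1$, let
$$M_s=\max_{s<t\le t_1}\ell_t\quad(\text{with } M_{t_1}=0),\qquad \delta=\max_{t_0\le s\le t_1}(\ell_s-M_s).$$

**Lemma 5** *We have $\delta>0$ and $\delta+D\ge r/3+\mu r$.*

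*Proof* List the periods $s\in\{t_0,\dots,t_1\}$ with $\ell_s>M_s$ from last to first. Since $\ell_{t_0}=r$, the list is nonempty, and the values $\ell_s$ on it form a sequence $0<x_1<\dots<x_j=r$. With $x_0=0$, each difference $x_i-x_{i-1}$ equals the corresponding $\ell_s-M_s$. Hence, $\delta>0$, $x_i\le i\delta$ for $i\le j$, and $r\le j\delta$. This gives
$$D\ge\mu\sum_{i\ge1}\max\{0,\,r-i\delta\}.$$
The number $\beta=1/(3\mu)-1$ lies in $[0,1]$, so
$$D\ge\mu\bigl[(r-\delta)+(r-2\delta)+\beta(r-3\delta)\bigr]=\mu r+r/3-\delta.\qquad\square$$

*Proof of Theorem 3* We verify (6) in two cases.

**Case 1:** The input is exceptional or $h(O_1)>1/c$.

We show that $C_1$ is a $(\frac12,\eta)$-proxy for period 1. For an exceptional input, this holds because $w(C_1)\le\frac12$, $h(C_1)=r-\eta$, and $h(O_1)\le G_1(1,1)\le r$.

Otherwise, let $B$ consist of the items of $O_1$ with $h>0$. Then
$$1/c<h(B)\le h_{\rho_1}(B)\le r\rho_1.\tag{8}$$
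Since $G_1(\rho_1,\frac12)\le\rho_1/c\le1/c$, we have $w(B)>\frac12$. Thus, $w(C_1)\le w(O_1)+\frac12$. Inequality (7) is also valid for $t=1$ and $A'=C_1$, and we combine it with (4):

- If $y_1=\frac12$, then $w(C_1)<w(B)$, so $h(B)-h(C_1)\le r\rho_1-\rho_1/c\le\eta$.
- If $y_1=1$, then $h(B)-h(C_1)\le\mu(1-\rho_1)/2\le r-r\rho_1<\eta$, where the last step uses (8).

So $C_1$ is a $(\frac12,\eta)$-proxy. Applying Lemma 4(a) in periods $2,\dots,t_1$ and then (3), we obtain
$$E\le\eta+L-r=L-c\mu-r\eta ,$$
which implies (6).

**Case 2:** The input is not exceptional and $h(O_1)\le 1/c=\ell_1-\eta$.

Choose $s\in\{t_0,\dots,t_1\}$ with $\ell_s-M_s=\delta$. We first show that period $s$ has a $\bigl(1,\ \sum_{t<s}\ell_t-\eta\bigr)$-proxy.

- If $s=1$, then $t_0=1$ and $y_1=1$. Hence, $h(C_1)=r\ge h(O_1)+\eta$, and we take $C_1$.
- If $s\ge2$, the empty set is a $(0,\ell_1-\eta)$-proxy for period 1. We apply Lemma 4(a) in periods $2,\dots,s-1$ and Lemma 4(b) in period $s$.

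Every period $t$ with $s<t\le t_1$ satisfies $\ell_t\le M_s<r$. In these periods, we apply Lemma 4(c) until its second alternative occurs, and Lemma 4(a) from then on. At most one $\ell_t$ is counted twice, so
$$E\le L-\ell_s+M_s-\eta=L-\delta-\eta .$$
By Lemma 5 and (3),
$$\delta+D+\eta\ \ge\ \frac r3+(1-r)r+r-\frac1c\ =\ \frac{7r}3-\frac1c-r^2\ =\ c\mu .$$
Hence, $E\le L+D-c\mu$, which is (6) for $\chi=0$. $\square$

## 5 Limited weights without removal

We now forbid removal and assume that $T$ is known. For $T\ge2$ and every $k$, no randomized algorithm has a competitive ratio below $(T+1)/2$ (Thielen et al. 2016, Theorem 8). To approach this bound, we spend capacity in portions so large that indivisibility hardly matters.

Weights are again scaled to $(0,1]$, and $T$ is assumed to be sufficiently large. Let $m=\lceil\sqrt T\rceil$ and
$$\gamma=\frac{(m+1)\bigl(T(T+1)+m(m-1)\bigr)}{2m(T-m-1)}=\frac T2+O(\sqrt T).$$
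Set $p_t=\max\{t,m\}/(\gamma m)$ and $P_t=p_1+\dots+p_t$, with $P_0=0$. The choice of $\gamma$ ensures $P_T=T/(m+1)-1$.

> **Algorithm 3** Randomized algorithm for OKIC without removal.
>
> Draw $\xi$ uniformly from $[0,1)$. Call period $t$ *active* if $[P_{t-1},P_t)$ contains a point of $\xi+\mathbb Z$. In an active period $t$, accept a most valuable subset of $N_t$ of weight at most $\min\{t,m+1\}$. In all other periods, accept nothing.

**Theorem 4** *For all sufficiently large $T$ and all $k$, Algorithm 3 is $\bigl(T/2+O(\sqrt T)\bigr)$-competitive for OKIC without removal and with weights in $\{1,\dots,k\}$. The implied constant does not depend on $k$.*

*Proof* Both $p_T$ and $P_{2m+2}$ are $O(1/\sqrt T)$. For large $T$, we thus have $p_t\le1$ for all $t$, $P_{2m+2}\le1$, and $2m+2\le T$.

We first check feasibility. At most $\lceil P_t\rceil$ of the first $t$ periods are active. For $t\le2m+2$, this means at most one period, which uses at most $t$ units of capacity. For larger $t$, consider $P_t+1-t/(m+1)$. This expression is convex in $t$, because $p_t$ is nondecreasing, and it is nonpositive at $t=2m+2$ and at $t=T$. Hence, the capacity used up to any period $t$ in between is at most $(m+1)(P_t+1)\le t$.

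Period $t$ is active with probability $p_t$. Recall that $w(O_t)\le t$. If $O_t$ fits into capacity $\min\{t,m+1\}$, an active period yields at least $v(O_t)$. Otherwise, $t>m+1$, and we take the items of $O_t$ by nonincreasing efficiency until the next one would exceed weight $m+1$. These items weigh more than $m$, so their value is at least $(m/t)\,v(O_t)$.

In both cases, the expected gain in period $t$ is at least
$$p_t\cdot\frac{m}{\max\{t,m\}}\cdot v(O_t)=\frac{v(O_t)}\gamma .$$
Summing over $t$ shows that the algorithm is $\gamma$-competitive. $\square$

## 6 Conclusion and future research

For removable items with weights at most $k$, we narrowed the range of the best deterministic guarantee valid for all $k$ and $T$ from $[\sqrt2,3]$ to $[\varphi,(5+\sqrt{46})/7]$. Without removal and with known horizon, the optimal randomized ratio for these weights is $(1/2+o(1))T$.

The main open question is whether $\varphi$ can be attained with removal. Since Theorem 1 needs large $k$, the optimal ratios for small fixed $k\ge2$ also remain open. It would further be of interest to obtain the guarantee of Theorem 3 in polynomial time, and to learn how much randomization helps when items are removable.
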